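\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\SL}{S_{\rm Lag}}
\newcommand{\gph}{{\rm gph}\,}

\title{A Direct Proof of the Stability Criteria for Lagrangian Generalized Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang (2026) characterized the Aubin property of Lagrangian generalized Nash equilibria (LGNEs) of conically constrained games by a condition on coderivatives of normal cone mappings. Their proof combines an implicit mapping theorem with the Mordukhovich criterion. We prove their theorem, under the same hypotheses, in about one page and directly from the definitions. The proof minimizes one explicit function and differentiates it at the minimizer. It needs no linearized problem, coderivative criterion, Ekeland principle or subdifferential calculus, and it also covers shared constraints and classical Nash equilibrium problems. We treat isolated calmness in the same direct way. Here an example shows that the condition of Tang and Zhang, although sufficient, is not always necessary. It is necessary when the strategy sets or the constraint cones are polyhedral.

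\vskip 6pt\noindent\textbf{Key words}: generalized Nash equilibrium problems, Aubin property, coderivative, quadratic penalty, isolated calmness.

\vskip 6pt\noindent\textbf{AMS subject classification}: 90C31, 49J53, 91A10
\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), the decisions of the rivals affect both the cost and the feasible set of a player; see Arrow and Debreu (1954) \cite{AD} and the survey by Facchinei and Kanzow (2010) \cite{FK}. There are $N$ players, and player $\nu$ chooses $x^\nu\in\R^{n_\nu}$. We write $x=(x^1,\ldots,x^N)\in\R^n$, and $x^{-\nu}$ for the choices of the others. In the canonically perturbed game with conic constraints, player $\nu$ solves
\begin{equation}\label{game}
\begin{array}{ll}
\min\limits_{x^\nu\in X_\nu}& f_\nu(x^\nu,x^{-\nu};w)-\langle v^\nu,x^\nu\rangle\\[4pt]
{\rm s.t.}& F_\nu(x^\nu,x^{-\nu};w)-u^\nu\in K_\nu .
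\end{array}
\end{equation}
Here $X_\nu$ is nonempty, closed and convex, and $K_\nu$ is a closed convex cone in a finite-dimensional Hilbert space ${\cal Y}_\nu$. Let $X$, $K$ and ${\cal Y}$ be the products of these objects over the players. The parameter $p=(w,v,u)\in\R^m\times\R^n\times{\cal Y}$ varies near $\bar p=(\bar w,0,0)$.

The Lagrangian of player $\nu$ is
$$
L_\nu(x,y^\nu;p)=f_\nu(x;w)-\langle v^\nu,x^\nu\rangle+\langle y^\nu,F_\nu(x;w)-u^\nu\rangle .
$$
Following Rockafellar (2024) \cite{R24}, a pair $(x,y)\in\R^n\times{\cal Y}$ is called a Lagrangian generalized Nash equilibrium (LGNE) if
\begin{equation}\label{kkt}
0\in\nabla_{x^\nu}L_\nu(x,y^\nu;p)+N_{X_\nu}(x^\nu),\qquad
F_\nu(x;w)-u^\nu\in N_{K_\nu^\circ}(y^\nu)
\end{equation}
for $\nu=1,\ldots,N$, where $K_\nu^\circ$ denotes the polar cone. The set of these pairs is denoted by $\SL(p)$.

Dontchev and Rockafellar (1996) \cite{DR96} used coderivatives to analyze variational inequalities over polyhedral sets. Diao et al.\ (2024, 2026) \cite{DDZ24,DDZ26} studied the strong regularity of the KKT systems of classical and generalized games. For arbitrary $X_\nu$ and $K_\nu$, Tang and Zhang (2026) \cite[Theorem 2.1]{TZ} gave a necessary and sufficient condition for the Aubin property of $\SL$. This is their main theorem, and it is restated as Theorem \ref{aubin} below. They replace (\ref{kkt}) by its linearization, using the implicit mapping theorem \cite[Theorem 3F.9]{DR09}. They then compute the coderivative of the linearized solution mapping and apply the criterion of Mordukhovich (1993) \cite{M93}.

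The linearization can be avoided by coderivative calculus, as in the theory of parametric generalized equations of Mordukhovich (1994) \cite{M94}; see also \cite[Section 4.4]{M06}. This is the shortest earlier route that we know, but it leaves the main difficulty inside the criterion, which is what produces solutions of the perturbed problems. Rockafellar and Wets (1998) \cite[Theorem 9.40]{RW} prove the criterion for a mapping $S$ through the Lipschitz continuity of $(p,z)\mapsto{\rm dist}(z,S(p))$. Nam and Lafferriere (2013) \cite{NL} simplified this approach. They still need the equivalence of that Lipschitz continuity with the Aubin property, and the singular subgradient test for lower semicontinuous functions. Another line of proof, surveyed by Ioffe (2015) \cite{I}, passes to metric regularity of the inverse and applies Ekeland's principle, followed by a nonsmooth sum rule.

Our proof uses none of these results. If the Aubin property fails, then some perturbed system has no solution in a certain ball. We minimize the norm of its residual plus a multiple of the squared distance to the center of the ball. The residual cannot vanish, so both terms are differentiable. The negative gradient at the minimizer is therefore a normal vector, and a limit of these vectors violates the condition of the theorem. The nonlinearity of the data and the parameter $w$ require no separate step.

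Several ideas in this argument are classical. Minimizing a penalized residual is the basic device of the approach in \cite{I}. Using a quadratic penalty instead of Ekeland's is the Euclidean form of the smooth variational principle of Borwein and Preiss (1987) \cite{BP}; see \cite[Chapter 2]{BZ}. The necessity part is the usual estimate of regular normals by the Aubin constant, adapted to (\ref{kkt}). Our contribution is to apply the penalty directly to the parametric system, with a weight for which one differentiation replaces the whole chain of results above.

Section 2 contains this proof. It also treats the companion result on isolated calmness, \cite[Theorem 2.2]{TZ}, whose necessity part needs a correction. Section 3 deals with shared constraints and classical games, and Section 4 concludes.

\section{Stability of the LGNE mapping}

All spaces are finite-dimensional Hilbert spaces, and ${\bf B}(z,r)$ is the closed ball with center $z$ and radius $r$. We recall the following notions from \cite{DR09,RW}. Let $S$ be a set-valued mapping with $\bar z\in S(\bar p)$.

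\begin{definition}
The mapping $S$ has the Aubin property at $\bar p$ for $\bar z$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar p$ and $V$ of $\bar z$ such that $S(p)$ meets ${\bf B}(z',\kappa\|p-p'\|)$ whenever $p,p'\in U$ and $z'\in S(p')\cap V$.
\end{definition}

\begin{definition}
The mapping $S$ has the isolated calmness property at $\bar p$ for $\bar z$ if there are $\kappa>0$ and neighborhoods $U$ of $\bar p$ and $V$ of $\bar z$ such that $\|z-\bar z\|\le\kappa\|p-\bar p\|$ whenever $p\in U$ and $z\in S(p)\cap V$.
\end{definition}

\begin{definition}
Let $c$ be a point of a set $C$. The regular normal cone $\widehat N_C(c)$ consists of all $b$ with $\langle b,c'-c\rangle\le o(\|c'-c\|)$ for $c'\in C$. The normal cone $N_C(c)$ consists of all limits of sequences $b_k\in\widehat N_C(c_k)$ with $c_k\to c$ in $C$. The tangent cone $T_C(c)$ consists of all limits of sequences $(c_k-c)/t_k$ with $c_k\in C$ and $t_k\downarrow0$. The coderivative and the graphical derivative of a mapping $Q$ are given by
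\begin{align*}
D^*Q(z\,|\,\zeta)(a)&=\{b:(b,-a)\in N_{\gph Q}(z,\zeta)\},\\
DQ(z\,|\,\zeta)(d)&=\{e:(d,e)\in T_{\gph Q}(z,\zeta)\}.
\end{align*}
\end{definition}

For convex $C$, both normal cones equal the normal cone of convex analysis. We shall use Fermat's rule: if $c$ is a local minimizer of $\psi$ on $C$ and $\psi$ is differentiable at $c$, then $-\nabla\psi(c)\in\widehat N_C(c)$. This is the first-order expansion of the inequality $\psi(c')\ge\psi(c)$.

\subsection{Aubin property for the general setting}

We work under the hypotheses of \cite[Theorems 2.1 and 2.2]{TZ}. Strict differentiability is needed only at the reference point.

\begin{assumption}\label{A}
The pair $\bar z=(\bar x,\bar y)$ belongs to $\SL(\bar p)$. For each $\nu$, the mappings $f_\nu$ and $F_\nu$ are twice differentiable in $x$ near $(\bar x,\bar w)$, and $f_\nu$, $F_\nu$, $\nabla_xf_\nu$, ${\rm D}_xF_\nu$ are strictly differentiable in $(x,w)$ at $(\bar x,\bar w)$.
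\end{assumption}

Put ${\bf L}=(\nabla_{x^1}L_1,\ldots,\nabla_{x^N}L_N)$ and ${\bf F}=(F_1,\ldots,F_N)$. For $z=(x,y)$, define
$$
\Phi(z,p)=\begin{pmatrix}{\bf L}(x,y;p)\\ -{\bf F}(x;w)+u\end{pmatrix},\qquad
\Gamma=\gph N_{X\times K^\circ}.
$$
The set $\Gamma$ is closed, because $X\times K^\circ$ is closed and the inequalities defining its normals pass to limits. System (\ref{kkt}) becomes
\begin{equation}\label{compact}
z\in\SL(p)\quad\Longleftrightarrow\quad (z,-\Phi(z,p))\in\Gamma .
\end{equation}
Write
$$
\bar\zeta=(\bar\zeta_1,\bar\zeta_2)=-\Phi(\bar z,\bar p),\qquad
{\bf M}={\rm D}_z\Phi(\bar z,\bar p)=\begin{bmatrix}{\bf G}&{\cal B}\\-{\cal A}&0\end{bmatrix},
$$
so that ${\bf G}={\rm D}_x{\bf L}(\bar x,\bar y;\bar p)$, ${\cal B}={\rm D}_y{\bf L}(\bar x,\bar y;\bar p)$ and ${\cal A}={\rm D}_x{\bf F}(\bar x;\bar w)$. These are the operators of \cite[(2.4)]{TZ}. In that paper $\bar\zeta_1$ and $\bar\zeta_2$ are written as $-\bar q_1-{\bf G}\bar x-{\cal B}\bar y$ and $-\bar q_2+{\cal A}\bar x$.

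We need two properties of $\Phi$.
\begin{itemize}
\item[(P1)] Near $(\bar z,\bar p)$, the mapping $\Phi$ is Lipschitz with some constant $\ell$ and is differentiable in $z$. Moreover, ${\rm D}_z\Phi(z,p)\to{\bf M}$ as $(z,p)\to(\bar z,\bar p)$.
\item[(P2)] The isometry $\delta=(\delta_1,\delta_2)\mapsto p(\delta)=(\bar w,\delta_1,-\delta_2)$ satisfies $p(0)=\bar p$ and $\Phi(z,p(\delta))=\Phi(z,\bar p)-\delta$.
\end{itemize}
Property (P2) is read off the formula for $\Phi$. By Assumption \ref{A}, $\Phi$ is differentiable in $z$ near $(\bar z,\bar p)$ and strictly differentiable at that point. The latter means that, for each $\varepsilon>0$, the difference between $\Phi$ and the linear map ${\rm D}\Phi(\bar z,\bar p)$ is $\varepsilon$-Lipschitz near $(\bar z,\bar p)$. This gives (P1).

\begin{theorem}[{\cite[Theorem 2.1]{TZ}}]\label{aubin}
Under Assumption \ref{A}, $\SL$ has the Aubin property at $\bar p$ for $(\bar x,\bar y)$ if and only if
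\begin{equation}\label{C}
\left.\begin{array}{r}
{\bf G}^*a_1-{\cal A}^*a_2\in D^*N_X(\bar x\,|\,\bar\zeta_1)(-a_1)\\[4pt]
{\cal B}^*a_1\in D^*N_{K^\circ}(\bar y\,|\,\bar\zeta_2)(-a_2)
\end{array}\right\}\Longrightarrow a_1=0,\ a_2=0 .
\end{equation}
\end{theorem}
{\bf Proof}. Up to the order of the coordinates, $\Gamma=\gph N_X\times\gph N_{K^\circ}$. The regular normals to a product are the pairs of regular normals to its factors: fix one factor for one inclusion, and add the two defining inequalities for the other. Taking limits gives the same rule for normals. Hence (\ref{C}) says that
\begin{equation}\label{C2}
({\bf M}^*a,a)\in N_\Gamma(\bar z,\bar\zeta)\quad\Longrightarrow\quad a=0 .
\end{equation}

{\it Sufficiency.} Suppose that the Aubin property fails. Then for each integer $k\ge1$ there are $p_k,p_k'\in{\bf B}(\bar p,k^{-2})$ and $z_k'\in\SL(p_k')\cap{\bf B}(\bar z,k^{-2})$ such that
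\begin{equation}\label{empty}
\SL(p_k)\cap{\bf B}(z_k',kt_k)=\emptyset,\qquad\mbox{where } t_k=\|p_k-p_k'\| .
\end{equation}
In particular, $0<t_k\le2k^{-2}$, so these balls shrink to $\bar z$. For large $k$, minimize
\begin{equation}\label{psi}
\psi_k(z,\zeta)=\|\Phi(z,p_k)+\zeta\|+\frac{\|z-z_k'\|^2}{kt_k}
\end{equation}
over the closed set $\{(z,\zeta)\in\Gamma: z\in{\bf B}(z_k',kt_k)\}$. This set contains the point $(z_k',-\Phi(z_k',p_k'))$, at which $\psi_k\le\ell t_k$. Since $\psi_k$ is continuous and coercive on the set, a minimizer $(z_k,\zeta_k)$ exists. Its residual $r_k=\Phi(z_k,p_k)+\zeta_k$ is nonzero by (\ref{compact}) and (\ref{empty}). Thus
$$
0<\|r_k\|\le\ell t_k,\qquad \frac{\|z_k-z_k'\|}{kt_k}\le\sqrt{\frac{\ell}{k}} .
$$
It follows that $(z_k,\zeta_k)\to(\bar z,\bar\zeta)$, that $\psi_k$ is differentiable at $(z_k,\zeta_k)$, and that the ball constraint is inactive for $k>\ell$. With $a_k=-r_k/\|r_k\|$, Fermat's rule gives
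$$
\Big({\rm D}_z\Phi(z_k,p_k)^*a_k-\frac{2(z_k-z_k')}{kt_k},\ a_k\Big)\in\widehat N_\Gamma(z_k,\zeta_k).
$$
Along a subsequence, $a_k$ tends to a unit vector $a$, and these normals tend to $({\bf M}^*a,a)$. So (\ref{C2}) fails.

{\it Necessity.} Suppose that the Aubin property holds with constant $\kappa$. Take $(z,\zeta)\in\Gamma$ near $(\bar z,\bar\zeta)$ and any $(b,a)\in\widehat N_\Gamma(z,\zeta)$. Put $J={\rm D}_z\Phi(z,\bar p)$ and $\delta=\Phi(z,\bar p)+\zeta$. Then $\delta$ is near $0$, and $z\in\SL(p(\delta))$ by (P2). For small $t>0$ there is therefore $z_t\in\SL(p(\delta+ta))$ with $\|z_t-z\|\le\kappa t\|a\|$. Set
$$
\zeta_t=\delta+ta-\Phi(z_t,\bar p)=\zeta+ta-J(z_t-z)+o(t).
$$
The point $(z_t,\zeta_t)$ lies in $\Gamma$, at distance $O(t)$ from $(z,\zeta)$. Hence
$$
o(t)\ge\langle b,z_t-z\rangle+\langle a,\zeta_t-\zeta\rangle
=t\|a\|^2+\langle b-J^*a,z_t-z\rangle+o(t).
$$
Dividing by $t$ and letting $t\downarrow0$ yields $\|a\|\le\kappa\|b-J^*a\|$. Passing to limits with (P1), we obtain $\|a\|\le\kappa\|b-{\bf M}^*a\|$ for all $(b,a)\in N_\Gamma(\bar z,\bar\zeta)$. This implies (\ref{C2}). \hfill$\Box$

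\begin{remark}{\rm
The equivalence of the Aubin property with (\ref{C2}) used only (\ref{compact}), (P1), (P2) and the closedness of $\Gamma$, and $z$ and $\zeta$ may lie in different spaces. For any mapping $S$ with closed graph, one may take $\Gamma=\gph S^{-1}$, $\Phi(z,p)=-p$ and $p(\delta)=\bar p+\delta$. Then (\ref{C2}) reads $D^*S(\bar p\,|\,\bar z)(0)=\{0\}$. So the same lines also prove the Mordukhovich criterion.}
\end{remark}

\subsection{Isolated calmness for the general setting}

According to \cite[Theorem 2.2]{TZ}, the isolated calmness of $\SL$ is equivalent to
\begin{equation}\label{split}
\left.\begin{array}{r}
-{\bf G}d_x-{\cal B}d_y\in DN_X(\bar x\,|\,\bar\zeta_1)(d_x)\\[4pt]
{\cal A}d_x\in DN_{K^\circ}(\bar y\,|\,\bar\zeta_2)(d_y)
\end{array}\right\}\Longrightarrow d_x=0,\ d_y=0 .
\end{equation}
The proof there first obtains the correct condition (\ref{joint}) below, and then splits it into two blocks. However, the tangent cone to a product can be smaller than the product of the tangent cones; compare \cite[Proposition 6.41]{RW}. We call a set $C$ {\it derivable} at $c$ if, for every $d\in T_C(c)$ and every sequence $t_k\downarrow0$, there are $c_k\in C$ with $(c_k-c)/t_k\to d$.

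Part (a) of the next theorem is \cite[Propositions 2.2(b) and 2.4]{TZ}. We prove it by applying the standard argument of King and Rockafellar (1992) \cite{KR} and Levy (1996) \cite{L} directly to (\ref{compact}).

\begin{theorem}\label{calm}
Let Assumption \ref{A} hold.
\begin{itemize}
\item[{\rm (a)}] $\SL$ has the isolated calmness property at $\bar p$ for $\bar z$ if and only if
\begin{equation}\label{joint}
(d,-{\bf M}d)\in T_\Gamma(\bar z,\bar\zeta)\quad\Longrightarrow\quad d=0 .
\end{equation}
\item[{\rm (b)}] Condition (\ref{split}) implies (\ref{joint}). The two are equivalent if $\gph N_X$ is derivable at $(\bar x,\bar\zeta_1)$ or $\gph N_{K^\circ}$ is derivable at $(\bar y,\bar\zeta_2)$. In particular, they are equivalent if $X$ or $K$ is polyhedral.
\end{itemize}
\end{theorem}
{\bf Proof}. (a) If isolated calmness fails, there are $(z_k,p_k)\to(\bar z,\bar p)$ with $z_k\in\SL(p_k)$ and $t_k=\|z_k-\bar z\|>k\|p_k-\bar p\|$. Along a subsequence, $(z_k-\bar z)/t_k$ tends to a unit vector $d$. By (P1), $(-\Phi(z_k,p_k)-\bar\zeta)/t_k\to-{\bf M}d$. In view of (\ref{compact}), condition (\ref{joint}) fails.

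Conversely, suppose that isolated calmness holds and that $(d,-{\bf M}d)\in T_\Gamma(\bar z,\bar\zeta)$. Choose $t_k\downarrow0$ and points
$$
(z_k,\zeta_k)=(\bar z,\bar\zeta)+t_k(d,-{\bf M}d)+o(t_k)\in\Gamma .
$$
Then $\delta_k=\Phi(z_k,\bar p)+\zeta_k=o(t_k)$, and $z_k\in\SL(p(\delta_k))$ by (P2). Hence $z_k-\bar z=o(t_k)$, that is, $d=0$.

(b) The components of a tangent vector to a product are tangent to the factors, which gives the first claim. If one factor is derivable, its tangent vectors can be realized along the sequence $t_k$ used for the other factor. Every pair of tangent vectors is then tangent to the product, which gives the second claim. Finally, if $X$ or $K$ is polyhedral, the corresponding graph is a finite union of convex polyhedra. Such a union contains a short segment in each tangent direction, so it is derivable. \hfill$\Box$

\medskip
The extra hypothesis in (b) cannot be dropped. Convex sets whose curvature oscillates from scale to scale are known from the work of Shapiro (1994) \cite{S} and Akmal et al.\ (2015) \cite{ANV} on metric projections. We use two such sets, with oscillations that cancel.

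\begin{example}\label{ex}
There is a one-player problem, with a quadratic objective and an affine constraint mapping, for which $\SL$ has the isolated calmness property but (\ref{split}) fails.
\end{example}
{\bf Proof}. Let $\varphi_\pm(t)=t^2(2\pm\sin\ln|t|)$ and $\varphi_\pm(0)=0$. For $t\ne0$,
\begin{align*}
\varphi_\pm'(t)&=4t\pm t(2\sin\ln|t|+\cos\ln|t|),\\
\varphi_\pm''(t)&=4\pm(\sin\ln|t|+3\cos\ln|t|)\in(0,8).
\end{align*}
So both functions are convex with Lipschitz derivatives, $\varphi_\pm'(0)=0$, and $\varphi_+'(t)+\varphi_-'(t)=8t$. Take $\R^n={\cal Y}=\R^3$ and the following data, which do not depend on $w$:
\begin{gather*}
f(x)=-3x_1^2+x_2+x_3,\qquad F(x)=(x_1,1,x_3),\\
X=\{x:x_2\ge\varphi_+(x_1)\},\qquad
K={\rm cl}\,\{\xi:\xi_2>0,\ \xi_3\ge\xi_2\varphi_-(\xi_1/\xi_2)\}.
\end{gather*}
The set $K$ is the closed convex cone generated by $\{(\tau,1,r):r\ge\varphi_-(\tau)\}$. At a boundary point $\xi$ with $\xi_2>0$, its normal cone is the ray generated by
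$$
\eta(\tau)=\big(\varphi_-'(\tau),\ \varphi_-(\tau)-\tau\varphi_-'(\tau),\ -1\big),\qquad \tau=\xi_1/\xi_2 .
$$
Recall that $\xi\in N_{K^\circ}(y)$ if and only if $y\in N_K(\xi)$. Thus $\bar x=0$ and $\bar y=(0,0,-1)$ form an LGNE at $\bar p$, with
$$
\bar\zeta_1=(0,-1,0),\quad\bar\zeta_2=(0,1,0),\quad
{\bf G}={\rm diag}(-6,0,0),\quad{\cal A}={\cal B}={\rm diag}(1,0,1).
$$

We first verify isolated calmness. Let $\varepsilon=\|p-\bar p\|$ be small, and let $(x,y)\in\SL(p)$ with $|x_1|\le1$. Put $\tau=(x_1-u_1)/(1-u_2)=x_1+O(\varepsilon)$. By (\ref{kkt}), there are $\lambda,\mu\ge0$ such that $y=\mu\eta(\tau)$ and
$$
v=(-6x_1,1,1)+\lambda(\varphi_+'(x_1),-1,0)+\mu(\varphi_-'(\tau),0,-1).
$$
Hence $\lambda=1-v_2$ and $\mu=1-v_3$ are positive, so both constraints are active:
$$
x_2=\varphi_+(x_1),\qquad x_3=u_3+(1-u_2)\varphi_-(\tau).
$$
The first coordinate of the equation for $v$ gives
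$$
v_1=-6x_1+\varphi_+'(x_1)+\varphi_-'(x_1)+O(\varepsilon)=2x_1+O(\varepsilon).
$$
Therefore $x_1$ and $\tau$ are $O(\varepsilon)$, and so are $x_2$, $x_3$ and $y-\bar y$. This is isolated calmness.

Now let $s_k=e^{-(2k+1)\pi}$ and $t_k=e^{-2k\pi}$. Then $\varphi_+'(s_k)=3s_k$ and $\varphi_-'(t_k)=3t_k$, so
\begin{align*}
\big((s_k,2s_k^2,0),\,(3s_k,-1,0)\big)&\in\gph N_X,\\
\big((3t_k,-t_k^2,-1),\,(t_k,1,2t_k^2)\big)&\in\gph N_{K^\circ}.
\end{align*}
With $e_1=(1,0,0)$, these two sequences show that
$$
3e_1\in DN_X(\bar x\,|\,\bar\zeta_1)(e_1),\qquad e_1\in DN_{K^\circ}(\bar y\,|\,\bar\zeta_2)(3e_1).
$$
For $d_x=e_1$ and $d_y=3e_1$ we have $-{\bf G}d_x-{\cal B}d_y=3e_1$ and ${\cal A}d_x=e_1$. So (\ref{split}) fails. \hfill$\Box$

\section{Shared constrained and classical problems}

Suppose first that all players are subject to one constraint $F(x;w)-u\in K$, where $K$ is now any closed convex cone in a space ${\cal Y}$. A consensus LGNE is a solution of (\ref{kkt}) in which all players have the same multiplier $y\in{\cal Y}$. Let $S^o_{\rm Lag}(p)$ be the set of these pairs $(x,y)$. Define $\Phi$, $\Gamma$, $\bar\zeta$ and ${\bf M}$ as before, with $y^\nu=y$ in ${\bf L}$ and with $F$ in place of ${\bf F}$. Then ${\cal A}={\rm D}_xF(\bar x;\bar w)$ and ${\cal B}={\cal A}^*$. The first assertion below is \cite[Theorem 3.1]{TZ}.

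\begin{corollary}
Let $\bar z\in S^o_{\rm Lag}(\bar p)$, and let $f_\nu$ and $F$ be as smooth as in Assumption \ref{A}. Then $S^o_{\rm Lag}$ has the Aubin property at $\bar p$ for $\bar z$ if and only if (\ref{C}) holds. Theorem \ref{calm} also holds for $S^o_{\rm Lag}$.
\end{corollary}
{\bf Proof}. The new $\Phi$ and $\Gamma$ satisfy (\ref{compact}), (P1) and (P2), with $S^o_{\rm Lag}$ in place of $\SL$. So the proofs in Section 2 apply unchanged. \hfill$\Box$

\medskip
A classical Nash equilibrium problem is the case of (\ref{game}) in which $F_\nu$ does not depend on $x^{-\nu}$. Then ${\cal A}$ is block diagonal and ${\cal B}={\cal A}^*$. The product rule for normals splits (\ref{C}) player by player, and Theorem \ref{aubin} becomes \cite[Theorem 4.1]{TZ}. By the proof of Theorem \ref{calm}(b), the corresponding splitting of (\ref{joint}) is sufficient for isolated calmness. It is necessary when all but at most one of the $2N$ graphs of $N_{X_\nu}$ and $N_{K_\nu^\circ}$ are derivable at their reference points.

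Example \ref{ex} has a single player, so it belongs to both classes. Hence the necessity parts of \cite[Theorems 3.2 and 4.2]{TZ} also need an additional hypothesis. The example does not affect the isolated calmness criteria of \cite{TZ} for equality and inequality constraints, where all the sets are polyhedral.

\section{Conclusions}

The characterization of the Aubin property of LGNEs follows, for arbitrary closed convex strategy sets and cones, from the existence of a minimizer of (\ref{psi}), Fermat's rule and a first-order expansion. Isolated calmness is characterized by the joint condition (\ref{joint}), which can be split into blocks under a derivability hypothesis but not in general.

For polyhedral data, Tang and Zhang pass from the Aubin property to a Lipschitz continuous single-valued localization by the theorem of Dontchev and Rockafellar \cite{DR96}. That is a separate result, which we have neither used nor reproved. It depends on more than the closedness of $\Gamma$, and it would be interesting to find an equally direct proof of it.

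\end{document}
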